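# A Cube-Root Threshold for Branch-and-Bound on the Merchant Subtour Problem with Free Travel

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Merchant Subtour Problem of Verweij and Aardal, a vehicle of bounded capacity chooses a route through $n$ cities and the goods to carry along it. We ask how far their branch-and-price-and-cut algorithm can be improved by reformulation. We assume non-negative prices and free travel (no driving costs or time limit), and consider linear formulations that do not depend on the prices.

We give a polynomial-size formulation that bounds the optimum within a factor $O(n^{1/3})$ without branching. For fixed $0<\varepsilon<1/3$, it can be extended to certify a factor $n^{1/3-\varepsilon}$ with $n^{(3\varepsilon+o(1))n}$ leaves. Our main result is that this is optimal up to the constant in the exponent. On one instance with random 0/1 prices, *every* formulation of size $n^C$ needs $n^{\Omega(\varepsilon n/C)}$ leaves with high probability when branching is on binary variables. The tree may depend on the prices, and all globally valid inequalities in the route variables may be used for free. If GUB branching is also allowed, we prove a bound of $2^{\Omega(\varepsilon n/C)}$. For the original formulation, with arbitrary cuts and branching in the route variables, the threshold is $n^{1/2}$.

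## 1 Introduction

A *merchant subtour* consists of a route that starts and ends at a depot, and of goods that are taken from cities on the route to later ones. The Merchant Subtour Problem (MSP) asks for the most profitable merchant subtour that respects the capacity of the vehicle. Verweij and Aardal [20] met the MSP as the pricing problem of a pickup and delivery problem. They showed that loading a fixed route is a totally unimodular problem, and solved instances with up to 22 cities by an algorithm that cuts and branches on the route variables only.

A pricing problem is solved many times with the same demands and different prices. It is therefore natural to invest in one strong formulation, and to leave whatever depends on the prices to the search tree. This paper determines how much such an investment can gain. We measure a tree by the ratio between the upper bound it proves and the optimal revenue. With free travel, the worst case is as follows.

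| Formulation and branching | Threshold ratio | Leaves needed for a ratio smaller by $n^{\varepsilon}$ |
|---|---|---|
| That of [20], with any cuts and branching in the route variables | $n^{1/2}$ | $n^{(2\varepsilon+o(1))n}$ |
| Best price-independent formulation of size $n^C$ ($C\ge5$ fixed), branching on binary variables | $n^{1/3}$ | at least $n^{\Omega(\varepsilon n/C)}$, at most $n^{(3\varepsilon+o(1))n}$ |

Here $\varepsilon>0$ is fixed and smaller than the exponent of the threshold. The threshold ratio itself is attained without branching, up to a constant factor. So reformulation helps, but only down to $n^{1/3}$. Below that, the tree jumps from one node to a constant power of the number of all routes. The precise statements are Theorems 3.5, 4.1 and 5.1.

### 1.1 Problem Definition

Let $V$ be a set of $n$ cities containing a depot $s$, and let $V_0=V\setminus\{s\}$. A *commodity* is an ordered pair $e=(u,v)$ of distinct cities, its source and its destination. An *instance* consists of $V$, $s$, a set $K$ of commodities, demands $d\in\mathbb N^K$ and a positive integer capacity $D$. The *prices* $w\in\mathbb R_+^K$ are given separately.

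**Definition 1.1.** A *route* is a directed cycle through $s$ in the complete digraph on $V$ with loops. A *merchant subtour* is a route together with a *load* $z\in\mathbb N^K$, $z\le d$, such that

(i) if $z_{(u,v)}>0$, then the route, read from $s$ to $s$, visits $u$ before $v$, and

(ii) on every arc of the route, at most $D$ units are on board.

We encode a route by its arc incidence vector $x$, with $x_{vv}=1$ for each city $v$ that is skipped.

**Assumption 1.2.** *Travel is free: all driving costs and driving times are zero.*

The objective is then the revenue $\langle w,z\rangle$, and we denote its maximum by $\mathrm{OPT}(w)$. Our lower bounds hold a fortiori for the general MSP, whereas our upper bounds need Assumption 1.2. By [20, Lemma 2.1], allowing real-valued loads does not increase $\mathrm{OPT}(w)$.

### 1.2 Related Literature

Exponential lower bounds for branch-and-bound go back to Jeroslow [16] and Chvátal [8]. Dey, Dubey and Molinaro [10] treat general disjunctions, also for the travelling salesman problem. These results concern one formulation at a time. Section 4 uses the device, found for example in [10], of averaging integer points that share a leaf.

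Bounds that hold for all formulations start with Yannakakis [21] and Fiorini et al. [12]. They were extended to approximations by Braun et al. [3] and Chan et al. [7], and to random instances by Brown-Cohen and Raghavendra [4]. Pelleriti and Pokutta [17] recently obtained bounds exponential in the number of cities for approximating the metric travelling salesman problem. All of these bound the size of a single relaxation. Cevallos, Weltge and Zenklusen [6] and Schade, Sinha and Weltge [19] bound the number of integer variables in every small mixed-integer formulation.

Neither kind of result bounds a tree that is chosen for the objective, and such trees can be very effective. Cornuéjols and Dubey [9] give examples in which they beat the Sherali–Adams hierarchy exponentially.

We borrow several ideas. Balancing two roundings to obtain the exponent $1/3$ is familiar from the dense $k$-subgraph problem [11]. Lemma 5.3 is an asymmetric version of the large-rectangle argument for communication protocols with an NP oracle [15]. Lemma 5.4 passes to a well-spread distribution, as in Göös et al. [13]. The inequality it provides is of Brascamp–Lieb type [5], a property also known as entropic independence [1]. The signed combination in Proposition 5.8 is a pseudo-distribution in the spirit of [7].

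## 2 Formulations and Trees

### 2.1 The Path-Flow Relaxation

Let $\mathcal P_e$ be the set of paths from the source to the destination of $e$ that do not have $s$ as an inner node. With free travel, the relaxation of [20] is the set $R$ of non-negative $(x,f,z)$ such that

$$
\begin{aligned}
x(\delta^-(v))+x_{vv}=x(\delta^+(v))+x_{vv}&=1 && \forall v\in V, &&\text{(1a)}\\
x(\delta^+(W))+x_{vv}&\ge 1 && \forall v\in W\subseteq V_0, &&\text{(1b)}\\
f(\mathcal P_e)=z_e&\le d_e && \forall e\in K, &&\text{(1c)}\\
f(\{P: a\in P\})&\le Dx_a && \text{for all arcs } a. &&\text{(1d)}
\end{aligned}
$$

Using arc flows for the commodities and for (1b), the projection of $R$ on $(x,z)$ can be described with $O(n^4)$ inequalities.

**Definition 2.1.** A *route cover* is a family of convex sets in $x$-space whose union contains all routes. It *certifies the ratio* $\rho$ for $w$ if $\langle w,z\rangle\le\rho\,\mathrm{OPT}(w)$ whenever $(x,f,z)\in R$ and $x$ lies in a member of the family.

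If an algorithm works on $R$ and cuts and branches on $x$ only, then its leaves form a route cover, whatever cuts and disjunctions it uses. Here and below, fixing a variable by an LP bound is recorded as a branching in which one child is a leaf.

### 2.2 Arbitrary Formulations

**Definition 2.2.** A *formulation of size* $N$ for an instance consists of a point $y(\sigma)$ for every merchant subtour $\sigma$, and a *pool* of $N$ linear inequalities. The points lie in a space of any dimension and have $x$ and $z$ among their coordinates. Neither the points nor the pool depend on the prices.

For a set $X$ of merchant subtours, $Q(X)$ is the set of points $y$ such that

(i) $y$ lies in the affine hull of $\{y(\sigma):\sigma\in X\}$,

(ii) $y$ satisfies each pool inequality that holds for all members of $X$, and

(iii) the $x$-part of $y$ lies in the convex hull of all routes.

Note that $X'\subseteq X$ implies $Q(X')\subseteq Q(X)$.

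**Definition 2.3.** A *tree* is a rooted binary tree with a set $X$ of merchant subtours at each node. The root has all merchant subtours. Each inner node branches in one of two ways.

(i) A *simple* branching selects a pool inequality. One child receives the members of $X$ that satisfy it, and the other child receives the rest.

(ii) A *compound* branching selects subsets $I_0,I_1$ of the pool such that every member of $X$ satisfies all of $I_0$ or all of $I_1$. Child $i$ receives the members that satisfy all of $I_i$.

The tree *certifies the ratio* $\rho$ for $w$ if $\langle w,z\rangle\le\rho\,\mathrm{OPT}(w)$ on $Q(X)$ for every leaf with $X\neq\varnothing$.

For an ordinary mixed-integer program, the pool consists of the constraints, the candidate cuts, and the inequalities $y_i\le0$ and $y_i\ge1$ for each binary variable. Branching on a variable is simple, and GUB branching is compound. The LP relaxation at a node contains $Q(X)$, so lower bounds for our trees apply to it.

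Condition (iii) of Definition 2.2 gives all globally valid inequalities in $x$ for free, including the lifted cycle, lifted cover and mod-$k$ inequalities of [20]. The model does not cover price-dependent cuts or disjunctions in the other variables, unless they come from the pool.

Section 3 proves the upper bounds. Section 4 gives the lower bound for route covers, and Section 5 the lower bound for arbitrary formulations.

## 3 A Stronger Formulation

In this section we scale to $D=1$, allow real loads, and replace each $d_e$ by $\min(d_e,1)$. For $W\subseteq V_0$, let $K(W)$ be the set of commodities with both ends in $W$, and let $K_\theta(W)$ consist of those with $d_e\le\theta$. Let $\mathrm{OPT}_W$ be the largest revenue obtainable from $K(W)$ alone.

### 3.1 Density Inequalities

**Lemma 3.1.** *For $0<\theta\le1$ and $W\subseteq V_0$, every feasible load satisfies*

$$z(K_\theta(W))\le2\sqrt\theta\,|W|.\tag{2}$$

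*Proof.* Number the visited cities of $W$ along the route. The *span* of a shipped commodity is the difference between the numbers of its ends. At most $|W|/\sqrt\theta$ commodities have span at most $1/\sqrt\theta$, and each contributes at most $\theta$. Every other commodity crosses more than $1/\sqrt\theta$ of the gaps between consecutive cities. There are fewer than $|W|$ gaps, and each carries at most one unit. So each of the two kinds contributes at most $\sqrt\theta|W|$. □

By the max-flow min-cut theorem (cf. Hakimi [14]), (2) holds for all $W$ if and only if we can write

$$z_e=z_e^u+z_e^v\quad\forall e=(u,v)\in K_\theta(V_0),\qquad\sum_{e\ni v}z_e^v\le2\sqrt\theta\quad\forall v\in V_0,\tag{3}$$

with non-negative summands. We impose (3), with separate variables, for $\theta=4^{-j}$, $0\le j\le\lceil\log_2n\rceil$. This takes $O(n^2\log n)$ inequalities. None involves $f$, so path variables can still be priced by shortest paths as in [20].

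### 3.2 Rounding

Call $z\ge0$ *admissible* if $z\le d$, and at each city the outgoing and the incoming commodities each sum to at most one. By (1a), (1c) and (1d), every point of $R$ has admissible $z$.

**Lemma 3.2.** *If $z$ is admissible and supported on $K(W)$, with total $Z$, then $\langle w,z\rangle\le12(1+\sqrt Z)\,\mathrm{OPT}_W$.*

*Proof.* Assume $Z>0$. Assign the cities of $W$ independently and uniformly to $J=\lceil\sqrt Z\rceil$ blocks. Visit the blocks one after another, each in random order. If the commodities inside a block have $z$-total $A$, ship $z_e/\max(1,A)$ of each one whose source comes first. This is feasible.

Both ends of $e$ fall in the same block, in the right order, with probability $1/(2J)$. Condition on this event. The commodities that share an end with $e$ contribute at most $4$ to $A$. The others contribute at most $Z/J^2\le1$ in expectation. By Jensen's inequality, $\mathbb E[1/(1+A)]\ge1/6$. The expected revenue is therefore at least $\langle w,z\rangle/(12J)$. □

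**Lemma 3.3.** *If, in addition, $z$ satisfies (3), then $\langle w,z\rangle\le126\,|W|^{1/3}\,\mathrm{OPT}_W$.*

*Proof.* Let $j_0$ be the least integer with $2^{j_0}\ge|W|^{1/3}$. By (2), the commodities with $d_e\le4^{-j_0}$ have total at most $2|W|^{2/3}$. By Lemma 3.2 they contribute at most $30|W|^{1/3}\mathrm{OPT}_W$.

Now fix $0\le j<j_0$, put $\theta=4^{-j}$, and consider the commodities with $\theta/4<d_e\le\theta$. Make each city a *centre* or a *satellite*, independently and with equal probability. Each satellite $v$ independently picks at most one of these commodities, choosing $e\ni v$ with probability $z_e^v/(2\sqrt\theta)$. The pick is kept if its other end is a centre.

The kept commodities form disjoint stars. Visit the stars one after another, each in the order sources, centre, destinations. In a star with $r$ commodities put $A=r\theta/4$, and ship $\theta/(4\max(1,A))$ of each. This is feasible.

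Given that a particular pick is kept, admissibility at its centre yields $\mathbb EA\le\frac\theta4(1+1/\sqrt\theta)\le\frac12$. The expected amount of $e$ shipped is thus at least

$$\frac14\cdot\frac{z_e}{2\sqrt\theta}\cdot\frac\theta4\cdot\frac23=\frac{z_e}{48\cdot2^j}.$$

So this class contributes at most $48\cdot2^j\,\mathrm{OPT}_W$. Summing over $j<j_0$ gives at most $96|W|^{1/3}\mathrm{OPT}_W$. □

### 3.3 Branching on Groups of Cities

**Lemma 3.4.** *Let $W_1,\dots,W_J$ partition $V_0$ into groups of at most $\ell$ cities. Let $(x,f,z)\in R$ have $x_{uv}=0$ whenever $u$ is in a later group than $v$. Then $\langle w,z\rangle\le28\sqrt\ell\,\mathrm{OPT}(w)$. If $z$ satisfies (3), then $\langle w,z\rangle\le130\,\ell^{1/3}\,\mathrm{OPT}(w)$.*

*Proof.* The commodities with source $s$ have total at most one, so any route through all cities can carry them. The same holds for those with destination $s$. Together they contribute at most $2\,\mathrm{OPT}(w)$.

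Next consider commodities between different groups. Their paths avoid $s$, so only forward commodities can be positive. Put $S_j=W_1\cup\dots\cup W_j$. Arcs with positive $x$ enter $S_j$ only from $s$, so (1a) gives $x(\delta^+(S_j))=x(\delta^-(S_j))\le1$. By (1d), the commodities that leave $S_j$ have total at most one.

Take a route that visits the groups in order. A commodity between groups that is on board inside $W_j$ leaves $S_{j-1}$ or $S_j$. Hence this route can carry half of the amount of each such commodity, and these commodities contribute at most $2\,\mathrm{OPT}(w)$.

Inside each group, apply Lemma 3.2 with $Z\le\ell$, or Lemma 3.3. Finally, $\sum_j\mathrm{OPT}_{W_j}\le\mathrm{OPT}(w)$, since the groups can be served one after another. □

**Theorem 3.5.** *For every instance with free travel and every integer $1\le\ell\le n$ there exist*

(i) *a route cover with at most $\lceil n/\ell\rceil^n$ members that certifies the ratio $28\sqrt\ell$ for all $w\ge0$, and*

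(ii) *a formulation of size $O(n^4)$, and a tree with at most $\lceil n/\ell\rceil^n$ leaves that branches on binary variables and certifies the ratio $130\,\ell^{1/3}$ for all $w\ge0$.*

*Proof.* Put $J=\lceil n/\ell\rceil$. Given a route, list its cities in $V_0$ in order, append the skipped cities, and cut the list into groups of at most $\ell$. The route then satisfies the condition of Lemma 3.4. There are at most $J^n$ assignments of cities to $J$ groups, which proves (i).

For (ii), take the compact description of $R$, the constraints (3), and binary variables $\gamma_{vj}$ for $v\in V_0$ and $j\le J$, subject to

$$\sum_j\gamma_{vj}=1,\qquad\sum_v\gamma_{vj}\le\ell,\qquad x_{uv}+\gamma_{ui}+\sum_{j<i}\gamma_{vj}\le2.$$

The grouping above extends every merchant subtour to a solution. Branch until the group of every city is fixed. This gives at most $J^n$ leaves, and each is infeasible or covered by Lemma 3.4. □

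Part (ii) uses only the ordinary LP bounds. Taking $\ell=n$ gives the ratios without branching. Taking $\ell=\Theta(n^{1-2\varepsilon})$ in (i) and $\ell=\Theta(n^{1-3\varepsilon})$ in (ii) gives the other upper bounds of the table.

## 4 Cutting and Branching on the Route

In this section we show that Theorem 3.5(i) is tight up to a factor $O(\ln n)^n$. In particular, proving optimality in the framework of [20] can take $(n!)^{1-o(1)}$ leaves.

**Theorem 4.1.** *For $n\ge3$ and $\rho\ge1$ there is an instance with free travel, unit demands and unit prices on which every route cover that certifies the ratio $\rho$ has at least*

$$\frac{(n-1)!}{(300\,\rho^2\ln n)^{n-1}}$$

*members.*

*Proof.* Let $K$ consist of all ordered pairs of distinct cities in $V_0$, and let $D=\lceil\rho\ln n\rceil^2$. Lemma 3.1 with $\theta=1/D$ gives $\mathrm{OPT}\le2\sqrt D\,(n-1)$.

Let $\mathcal H\ne\varnothing$ be the set of Hamiltonian routes in one member of the cover. Their average $\bar x$ lies in that member. Sending $\min(1,D\bar x_{uv})$ units of each commodity $(u,v)$ along the arc $(u,v)$ gives a point of $R$. Hence

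$$\sum_{(u,v)\in K}\min(1,D\bar x_{uv})\le A(n-1),\qquad A=2\rho\sqrt D.$$

Call an arc within $V_0$ *heavy* if $\bar x_{uv}\ge1/D$. For $u\in V_0$, let $a_u$ be the number of heavy arcs leaving $u$, and let $l_u$ be the $\bar x$-weight of its other outgoing arcs. Then $\sum a_u\le A(n-1)$. Also $\sum l_u\le A(n-1)/D+1$, where the last term accounts for the arcs into $s$.

In a uniformly random route from $\mathcal H$, the successor of $u$ has entropy at most $\ln2+\ln(1+a_u)+l_u\ln n$. The successors determine the route. Using concavity and $A/D\le2/\ln n$, we obtain

$$\ln|\mathcal H|\le(n-1)\bigl(\ln2+\ln(1+A)+2\bigr)+\ln n\le(n-1)\bigl(4+\ln(1+A)\bigr).$$

As $1+A\le5\rho^2\ln n$, we have $|\mathcal H|\le(300\rho^2\ln n)^{n-1}$. There are $(n-1)!$ Hamiltonian routes. □

## 5 A Lower Bound for Every Formulation

**Theorem 5.1.** *There is an absolute constant $c>0$ with the following property. For $0<\varepsilon\le1/3$ and $n\ge n_0(\varepsilon)$, there are an instance on $n$ cities with free travel and unit demands, and a number $p\in(0,1)$, as follows. Fix any formulation of size $N$, where $n\le N\le\exp(n^{\varepsilon/100})$. Draw the prices independently from $\{0,1\}$, each equal to $1$ with probability $p$. Then, with probability at least $1-e^{-n}$, every tree that certifies the ratio $n^{1/3-\varepsilon}$ has*

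(i) *at least $\exp(c\,\varepsilon n\ln n/\ln N)$ leaves, and*

(ii) *at least $\exp(c\,\varepsilon n\ln^2n/\ln N)$ leaves if all its branchings are simple.*

The proof has two parts. If many price vectors have small trees, then one large set $B$ of merchant subtours lies within a single leaf for many of them (Section 5.2). But for any large $B$, the relaxation $Q(B)$ is weak for all but a much smaller fraction of the price vectors (Sections 5.3 and 5.4).

A tree that certifies a ratio also certifies every larger one, so we may replace $\varepsilon$ by $\varepsilon/10$. We may also add $x\ge0$ and $0\le z\le1$ to the pool, which at most cubes $N$. Both steps affect only $c$. From now on the pool contains these inequalities, $n$ is large, and

$$\varepsilon\le1/30,\qquad\ln n\le\ln N\le3n^{\varepsilon/10}.$$

### 5.1 The Instance

Put

$$k=\lceil n^{1/3-\varepsilon/2}\rceil,\quad m=\Bigl\lfloor\frac{n-1}{4k}\Bigr\rfloor,\quad h=km,\quad p=k^{-2},\quad\tau=p/2,\quad\Gamma=m\tau.$$

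Then $h=(\frac14-o(1))n$ and $\ln\Gamma=(\frac32-o(1))\varepsilon\ln n$.

Choose disjoint subsets of $V_0$: a set $U^+$ of $h$ sources, a set $U^-$ of $h$ destinations, and $2h$ *markers* $o_1,\dots,o_{2h}$. Let $K=U^+\times U^-$, with unit demands, and let $D=k^2$.

**Lemma 5.2.** *With probability at least $1-(2h)^{-2h}$, we have $\mathrm{OPT}(w)\le2n\ln n$.*

*Proof.* Fix an order of $U^+\cup U^-$. At most $2hk^2$ commodities have their ends at most $k^2$ positions apart. The number of these with price $1$ is binomial with mean at most $2h$. It exceeds $r=4h\log_2(2h)$ with probability at most $2^{-r}=(2h)^{-4h}$. Take a union bound over the $(2h)!$ orders.

Every route induces such an order, with skipped cities placed last. A shipped commodity whose ends are further apart crosses more than $k^2$ gaps. There are fewer than $2h$ gaps, each with capacity $k^2$, so at most $2h$ such commodities are shipped. Hence $\mathrm{OPT}(w)\le r+2h\le2n\ln n$. □

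A *colouring* is a pair of maps $\alpha:U^+\to[m]$ and $\beta:U^-\to[m]$, each taking every value exactly $k$ times. Order $U^+\cup U^-$ by colour, with sources before destinations within a colour and remaining ties broken in a fixed way. Call this order $\pi$. We identify the colouring with the merchant subtour that has route

$$s,\ o_1,\ \pi_1,\ o_2,\ \pi_2,\ \dots,\ o_{2h},\ \pi_{2h},\ s$$

and ships $(u,v)$ exactly when $\alpha(u)=\beta(v)$. At most $k^2$ units are on board at any time.

The markers take care of condition (iii) of Definition 2.2. The vector $x$ of such a route is an affine function of the permutation matrix of $\pi$, and contains the entries of this matrix as coordinates. By Birkhoff's theorem, an affine combination of these routes with $x\ge0$ is therefore a convex combination of routes.

Let $B_0$ be the set of all colourings. The balanced multinomial coefficient is the largest one, so

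$$|B_0|\ge m^{2h}(h+1)^{-2m}=m^{2h}e^{-o(n)}.\tag{4}$$

We call $B\subseteq B_0$ *large* if $|B|\ge2m^{2h}\Gamma^{-h/10}$.

### 5.2 Reaching the Leaves Together

**Lemma 5.3.** *Let $\mathcal A\neq\varnothing$ be a set of price vectors, each with a tree $T_w$ that has at most $S$ leaves. Let $L\ge2$, where $L=2$ unless all branchings are simple. Put $J=\lfloor L\ln S\rfloor+1$. Then there are $\mathcal A'\subseteq\mathcal A$ and $B\subseteq B_0$ with*

$$\Pr(\mathcal A')\ge(2N+1)^{-J}\Pr(\mathcal A),\qquad|B|\ge\frac{|B_0|}{2S}\,(4NJ)^{-\ln S/\ln L},$$

*such that for each $w\in\mathcal A'$, the set of some leaf of $T_w$ contains $B$.*

*Proof.* A *test* is the set of merchant subtours that satisfy a given pool inequality, or the set of those that violate it. There are at most $2N$ tests. Put $\eta=1/(4NJ)$.

We maintain a set $B$, initially $B_0$, and a set of surviving price vectors, initially $\mathcal A$. Each survivor has a current node, initially the root, whose set contains $B$. A round consists of three steps.

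*Step 1.* Let $b_0$ be the size of $B$ at the start of the round. While some test contains at least one but fewer than $\eta b_0$ members of $B$, delete those members. Each test is used at most once, so at most a fraction $1/(2J)$ of $B$ is lost. Afterwards, every test that meets $B$ contains at least $\eta|B|$ of its members. Move each current node down for as long as the set of one of its children contains $B$.

*Step 2.* A survivor that is at a leaf proposes to stop. Any other survivor proposes a test $T$ such that $B\cap T$ is contained in the set of a child, and one of the following holds.

(a) The child has at most a fraction $1/L$ of the leaves below the node, and $|B\cap T|\ge\eta|B|$.

(b) The child has a fraction $\lambda\le1-1/L$ of these leaves, and $|B\cap T|\ge\lambda|B|$.

Such a test exists. At a simple branching, both children are given by tests and both meet $B$. If one child has at most a fraction $1/L$ of the leaves, then (a) holds for it. Otherwise (b) holds for a child whose share of $B$ is at least its share of the leaves.

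At a compound branching, choose a child with at most half of the leaves. Some member of $B$ violates an inequality required by the other child. All members of $B$ that violate this inequality belong to the chosen child, so (a) holds.

*Step 3.* There are at most $2N+1$ different proposals. Keep only the survivors that made the proposal of largest total probability. If it is to stop, we are done. Otherwise replace $B$ by $B\cap T$, and move each survivor to its chosen child.

Follow a price vector that survives to the end. Each round but the last multiplies the number of leaves below its node by at most $1-1/L$. So there are at most $J$ rounds, which gives the bound on $\Pr(\mathcal A')$. At most $\ln S/\ln L$ of its proposals are of type (a). The fractions $\lambda$ of its proposals of type (b) have product at least $1/S$. The deletions of Step 1 cost a factor of at most two in total. This gives the bound on $|B|$. □

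A large $L$ keeps more colourings at the expense of keeping fewer price vectors. This is the source of the extra factor $\ln n$ in Theorem 5.1(ii).

### 5.3 A Well-Spread Distribution

A large set can be far from a product set. The next lemma finds a distribution on it that behaves like a product distribution for the purpose of tail bounds.

**Lemma 5.4.** *Let $F\subseteq[m]^h$ with $|F|\ge m^h\Gamma^{-h/10}$. There is a distribution $\mu$ on $F$, with marginals $q_1,\dots,q_h$, such that for all functions $f_i:[m]\to\mathbb R$,*

$$\mathbb E_{a\sim\mu}\exp\sum_if_i(a_i)\le\prod_i\bigl(\mathbb E_{q_i}e^{2f_i}\bigr)^{1/2},\tag{5}$$

*and such that the expected number of indices $i$ with $q_i(a_i)>\tau$ is at most $h/4$.*

*Proof.* Choose probability vectors $q_1,\dots,q_h$ that maximise

$$Z(q)=\sum_{a\in F}\prod_i\sqrt{q_i(a_i)},$$

and put $\mu(a)=\prod_i\sqrt{q_i(a_i)}/Z(q)$. Let $q_i'=q_ie^{2f_i}/\mathbb E_{q_i}e^{2f_i}$. The inequality $Z(q')\le Z(q)$ is exactly (5).

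Apply (5) with one $f_i$ equal to $\lambda$ times the indicator of a colour, and all others zero. The two sides agree at $\lambda=0$, so their derivatives agree there. This shows that $q_i$ is the $i$th marginal of $\mu$.

Write $H$ for entropy. We have $\ln Z(q)+\frac12\sum_iH(q_i)=H(\mu)\le\sum_iH(q_i)$. Comparing $q$ with uniform vectors gives

$$\sum_iH(q_i)\ge2\ln Z(q)\ge2\ln|F|-h\ln m\ge h\ln m-\tfrac h5\ln\Gamma.$$

Let $\kappa_i$ be the probability that $q_i(a_i)>\tau$. At most $1/\tau$ colours have this property, so

$$H(q_i)\le\ln2+\kappa_i\ln(1/\tau)+(1-\kappa_i)\ln m=\ln2+\ln m-\kappa_i\ln\Gamma.$$

Hence $\sum_i\kappa_i\le h/5+h\ln2/\ln\Gamma\le h/4$. □

Fix a large set $B$. Let $F$ be the set of those $\beta$ for which at least $m^h\Gamma^{-h/10}$ maps $\alpha$ have $(\alpha,\beta)\in B$. The other $\beta$ account for at most half of $B$. Hence $|F|\ge|B|/(2m^h)\ge m^h\Gamma^{-h/10}$.

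Draw $\beta$ from the distribution that Lemma 5.4 gives for $F$, with marginals $q_v$. Then draw $\alpha$ from the distribution that it gives for $\{\alpha:(\alpha,\beta)\in B\}$, with marginals $q_u^\beta$. From here on, $\mathbb E$ and $\Pr$ refer to this random colouring, and $\mathbb E_w$ and $\Pr_w$ to the prices.

For $u\in U^+$ and $v\in U^-$ define $\xi_u,\zeta_v\in\mathbb R^m$ by

$$
\begin{aligned}
\xi_u(j)&=\bigl(\mathbf 1[\alpha(u)=j]-q_u^\beta(j)\bigr)\,\mathbf 1[q_u^\beta(j)\le\tau],\\
\zeta_v(j)&=\bigl(\mathbf 1[\beta(v)=j]-q_v(j)\bigr)\,\mathbf 1[q_v(j)\le\tau].
\end{aligned}
$$

These vectors have $\ell_1$-norm at most $2$ and Euclidean norm at most $\sqrt2$. Define $g\in\mathbb R^K$ by $g_{uv}=\langle\xi_u,\zeta_v\rangle$. It is a centred substitute for the load $z$ of the colouring.

**Lemma 5.5.** *We have $\mathbb Eg=0$, $-p\le g_{uv}\le2$, and $\mathbb E\langle g,z\rangle\ge hk/4$.*

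*Proof.* The first claim holds because $\mathbb E[\xi_u\mid\beta]=0$. A term $\xi_u(j)\zeta_v(j)$ can be negative only if exactly one of $u,v$ has colour $j$, and then it is at least $-\tau$. So $g_{uv}\ge-2\tau=-p$. The upper bound follows from the Cauchy–Schwarz inequality.

Call a city *good* if its colour has probability at most $\tau$ under its marginal $q_u^\beta$ or $q_v$. If $z_{uv}=1$, then $g_{uv}\ge0$. If in addition both cities are good, then $g_{uv}\ge(1-\tau)^2\ge\frac12$. There are $hk$ shipped commodities, and each city is in $k$ of them. By Lemma 5.4, the expected number of sources and destinations that are not good is at most $h/2$. So in expectation at least $hk/2$ shipped commodities have two good ends. □

**Lemma 5.6.** *If $a\in[-1,1]^K$, $\|a\|_2^2\le1/\tau$ and $t\ge1$, then $\Pr(\langle a,g\rangle>12t^2)\le n^2e^{-t}$.*

*Proof.* Put $Y_u=\sum_va_{uv}\zeta_v$ and $Y=(Y_u)_{u\in U^+}$. These depend on $\beta$ only, and $\langle a,g\rangle=\sum_u\langle\xi_u,Y_u\rangle$. We use that $\mathbb Ee^X\le\exp(\mathbb EX^2)$ when $\mathbb EX=0$ and $|X|\le1$.

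First we bound the coordinates of $Y$. The variable $a_{uv}\zeta_v(j)$ is centred, is bounded by one, and has variance at most $\tau a_{uv}^2$. By (5), $\mathbb E\exp(\pm Y_u(j)/2)\le e^{1/2}$. Hence

$$\Pr(|Y_u(j)|>3t)\le2e^{-t}.\tag{6}$$

Next we bound the norm of $Y$. Write $Y=\sum_vX_v$, where $X_v=(a_{uv}\zeta_v)_u$ is a centred function of $\beta(v)$ with $\|X_v\|^2\le2\sum_ua_{uv}^2$. These bounds sum to at most $\nu=2/\tau$. Let $\tilde Y$ be the same sum with the colours $\beta(v)$ drawn independently from the $q_v$.

Pinelis [18, Theorem 3.5] proved that a sum of independent centred Euclidean vectors, whose squared norms are bounded by constants with sum at most $\nu$, has norm at least $r$ with probability at most $2e^{-r^2/(2\nu)}$. Integrating this tail gives $\mathbb E\exp(\|\tilde Y\|^2/(4\nu))\le3$.

Let $G$ be an independent standard Gaussian vector, and put $\lambda=(8\nu)^{-1/2}$. By (5) and Jensen's inequality,

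$$\mathbb Ee^{\lambda^2\|Y\|^2/2}=\mathbb E_G\mathbb Ee^{\lambda\langle G,Y\rangle}\le\mathbb E_G\bigl(\mathbb Ee^{2\lambda\langle G,\tilde Y\rangle}\bigr)^{1/2}\le\bigl(\mathbb Ee^{2\lambda^2\|\tilde Y\|^2}\bigr)^{1/2}\le\sqrt3.$$

Since $\lambda^2/2=\tau/32$, we obtain

$$\Pr(\|Y\|^2>32t/\tau)\le2e^{-t}.\tag{7}$$

Finally, fix a $\beta$ for which none of the events in (6) and (7) occurs. Then $\langle\xi_u,Y_u\rangle$ is a centred function of $\alpha(u)$. It is bounded by $6t$ and has variance at most $\tau\|Y_u\|^2$. Applying (5) to $\alpha$ gives

$$\mathbb E\Bigl[\exp\frac{\langle a,g\rangle}{12t}\Bigm|\beta\Bigr]\le\exp\frac{\tau\|Y\|^2}{72t^2}\le2.$$

So $\Pr(\langle a,g\rangle>12t^2\mid\beta)\le2e^{-t}$. The total probability is at most $(2hm+4)e^{-t}\le n^2e^{-t}$. □

### 5.4 A Fractional Point of Large Revenue

Put

$$t=\ln(Nn^7),\qquad\Lambda=170\,t^4p,\qquad\varphi_w=\langle w-p\mathbf 1,g\rangle.$$

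For each $w$, the function $\varphi_w$ of the colouring has mean zero and satisfies $|\varphi_w|\le2h^2\le n^2$. We shall reweight the colourings by $1+\varphi_w/\Lambda$, which favours those that ship commodities of price $1$. The weights can be negative. The next lemma shows that an inequality fixed before the prices are drawn is unlikely to detect this.

**Lemma 5.7.** *Let $b:B\to\mathbb R_+$ satisfy $0<\max b\le Nn^3\,\mathbb Eb$. Then*

$$\Pr\nolimits_w\bigl(\mathbb E[b\,(1+\varphi_w/\Lambda)]<0\bigr)\le e^{-t}.$$

*Proof.* Put $\bar g=\mathbb E[bg]/\mathbb Eb$. The event in question is $\langle w-p\mathbf 1,\bar g\rangle<-\Lambda$. For every $a$ as in Lemma 5.6 we have $\langle a,g\rangle\le n^2$, and therefore

$$\langle a,\bar g\rangle\le12t^2+Nn^3\cdot n^2e^{-t}\cdot n^2\le13t^2.\tag{8}$$

Let $\Phi=\sum_e\min(\bar g_e^2/p,|\bar g_e|)$. We claim that $\Phi\le169t^4$. Assume $\Phi\ge1$, and let $a_e$ be $\bar g_e/p$ truncated to $[-1,1]$. Then $\langle a,\bar g\rangle=\Phi$ and $\|a\|_2^2\le\Phi/p$. So (8) applies to $a/\sqrt\Phi$ and gives $\sqrt\Phi\le13t^2$, proving the claim.

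By Lemma 5.5, $\bar g_e/p\ge-1$. For $r\ge-1$ we have $e^{-r}-1+r\le\min(r^2,|r|)$. As the prices are independent,

$$\mathbb E_w\exp\bigl(-\langle w-p\mathbf 1,\bar g\rangle/p\bigr)\le\exp\Bigl(p\sum_e\bigl(e^{-\bar g_e/p}-1+\bar g_e/p\bigr)\Bigr)\le e^{\Phi}.$$

By Markov's inequality, the event has probability at most $e^{\Phi-170t^4}\le e^{-t}$. □

**Proposition 5.8.** *Let $B$ be large, let $\mathrm{LP}_B(w)$ be the maximum of $\langle w,z\rangle$ over $Q(B)$, and put $M=hk/(11000\,t^4)$. Then $\Pr_w(\mathrm{LP}_B(w)\le M)\le e^{-M/4}$.*

*Proof.* Let $b_1,\dots,b_{N'}$ be the slack functions of the pool inequalities that hold on all of $B$. Let $\sigma_i$ maximise $b_i$ over $B$. With $\sigma$ denoting the random colouring, define

$$y^w=\frac12\,\mathbb E\bigl[(1+\varphi_w/\Lambda)\,y(\sigma)\bigr]+\frac1{2N'}\sum_{i=1}^{N'}y(\sigma_i).$$

Since $\mathbb E\varphi_w=0$, this is an affine combination of the points of $B$. Its slack in inequality $i$ is at least

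$$\frac12\,\mathbb E[b_i(1+\varphi_w/\Lambda)]+\frac{\max b_i}{2N}.\tag{9}$$

If $\max b_i=0$, this is zero. If $\max b_i>Nn^3\,\mathbb Eb_i$, then (9) is non-negative because $|\varphi_w|/\Lambda\le n^3$. Lemma 5.7 covers the remaining inequalities.

So, except with probability $Ne^{-t}=n^{-7}$, the point $y^w$ satisfies all $N'$ inequalities. These include $x\ge0$. By the marker argument of Section 5.1, it follows that $y^w\in Q(B)$.

The revenue of $y^w$ is at least $\Psi(w)/(2\Lambda)$, where $\Psi(w)=\mathbb E[\varphi_w\langle w,z\rangle]$. By independence of the prices and Lemma 5.5,

$$\mathbb E_w\Psi(w)=p(1-p)\,\mathbb E\langle g,z\rangle\ge phk/8.$$

Moreover, $|\Psi(w)|\le n^4$ and $\mathrm{LP}_B(w)\ge0$ always. Hence

$$\mathbb E_w\mathrm{LP}_B(w)\ge\frac{phk/8-n^{-3}}{2\Lambda}\ge\frac{hk}{5440\,t^4}\ge2M.$$

It remains to prove concentration. A non-negative function $F$ of independent variables is *self-bounding* if there are functions $F_e$, not depending on the $e$th variable, with $0\le F-F_e\le1$ and $\sum_e(F-F_e)\le F$. Such a function satisfies $\Pr(F\le\mathbb EF/2)\le e^{-\mathbb EF/8}$ [2, Theorem 6.12].

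Take $F=\mathrm{LP}_B$, and obtain $F_e$ by setting $w_e=0$. Recall that $0\le z\le1$ on $Q(B)$. If $z^*$ is optimal for $w$, then $0\le F-F_e\le w_ez_e^*$. So $F$ is self-bounding, and the proposition follows. □

### 5.5 Proof of Theorem 5.1

Under the standing assumptions of this section we prove the theorem with $c=1/500$.

For part (i), let $L=2$ and $\ln S=c\,\varepsilon n\ln n/\ln N$. For part (ii), let $L=n^{1/4}$ and $\ln S=c\,\varepsilon n\ln^2n/\ln N$. In either case, let $\mathcal A$ be the set of those $w$ with $\mathrm{OPT}(w)\le2n\ln n$ for which some tree of the relevant kind, with at most $S$ leaves, certifies the ratio $n^{1/3-\varepsilon}$. If $\mathcal A\ne\varnothing$, apply Lemma 5.3.

We have $J=O(n^{5/4}\ln n)$, so $4NJ\le N^4$. In both cases it follows that

$$\ln\frac{|B_0|}{|B|}\le\ln2+\ln S\Bigl(1+\frac{4\ln N}{\ln L}\Bigr)\le\ln2+17c\,\varepsilon n\ln n.$$

On the other hand, $\frac h{10}\ln\Gamma=(\frac3{80}-o(1))\,\varepsilon n\ln n$, and $17c<\frac3{80}$. By (4), the set $B$ is large.

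For $w\in\mathcal A'$, the set $Q(B)$ is contained in the relaxation of a leaf of $T_w$. Therefore

$$\mathrm{LP}_B(w)\le n^{1/3-\varepsilon}\,\mathrm{OPT}(w)\le2n^{4/3-\varepsilon}\ln n.$$

Since $t=O(n^{\varepsilon/10})$, we have $M=\Omega(n^{4/3-0.9\varepsilon})$, so the right-hand side is smaller than $M$. The set $B$ is the same for all $w\in\mathcal A'$. Proposition 5.8 thus gives $\Pr_w(\mathcal A')\le e^{-M/4}$.

As $\varepsilon\le1/30$, we have $J\ln(2N+1)=O(n^{5/4+\varepsilon/10}\ln n)=o(M)$. Hence

$$\Pr\nolimits_w(\mathcal A)\le(2N+1)^Je^{-M/4}\le e^{-M/8}\le\tfrac14e^{-n}.$$

Adding these probabilities for the two parts and the exceptional probability of Lemma 5.2 gives less than $e^{-n}$. □

For $N=n^C$, part (ii) gives $n^{c\varepsilon n/C}$ leaves, which matches Theorem 3.5(ii) up to the constant in the exponent. We have not determined that constant, or whether it must depend on $C$. With compound branching, a gap remains between the lower bound $2^{\Omega(\varepsilon n/C)}$ and the upper bound $n^{(3\varepsilon+o(1))n}$.
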